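# Deciding Information Flow for Finite State Attacks on Linear Gaussian Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attack is asymptotically stealthy if no defender policy makes it generate a positive rate of information flow, measured by the Kullback–Leibler (KL) divergence. We show that this property is decidable for systems containing both software and physics. The plant is linear, observable and stabilized, with nondegenerate Gaussian noise. It is in feedback with a finite state probabilistic program, which reads quantized sensors and injects values from a finite set. An attack replaces this program by another given one. The defender may randomize, use unbounded memory and adapt the policy to the horizon. With no ergodicity or reset assumption, we prove that deciding asymptotic stealth is EXPTIME-complete. When stealth fails, a finite state watermark, applied in a fixed number of stages, detects the attack with probability bounded away from zero and exponentially small false alarm probability. The problem becomes undecidable if we ask for a positive threshold on the flow, for detection probability arbitrarily close to one, or for a policy independent of the horizon.

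## I. Introduction

An operator of a cyber physical system (CPS) can expose an attack by choosing inputs that force it to alter the observations. Watermarking is the best known example [2], [3]. Weerakkody, Sinopoli, Kar and Datta [1] organized such results around a notion from software security. They define the information flow of an attack as the KL divergence rate between attacked and normal outputs, a quantity also used in [4]. The flow is conditionally weak if it is small for every defender policy.

Their analysis treats particular attacks on linear plants, and they name the joint treatment of software and physics as the next step. In software, information flow is useful largely because it can be certified mechanically [5]. We therefore ask: given a plant, its legitimate software and a compromised version, can an algorithm decide whether any defender can elicit a positive flow?

There are several obstacles. The software state is hidden, and malware may remove itself when probed. The closed loop is a stochastic hybrid system, and the policies form an infinite dimensional set. We nevertheless obtain a complete answer for finite state programs attached to a stabilized, observable linear plant with nondegenerate Gaussian noise.

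First, in Section V, we construct a finite state watermark and two inference rules. Our main result, Theorem 8, states that the rules derive a certificate exactly when the largest achievable flow does not tend to zero. The resulting decision problem is EXPTIME-complete. The verdict does not depend on the noise covariances, the stabilizing controller or the shapes of the quantizer cells.

Next, in Section VI, we show that without a certificate every defender fails, whatever its memory. In Section VII, we turn a certificate into a policy and a detector with a positive false alarm exponent. There we also show that three neighboring questions are undecidable. In particular, zero is the only rational threshold at which the asymptotic flow can be tested.

The closest earlier result is due to Darwin and Kiefer [6], following [7]. They treat hidden Markov models with no inputs and no plant, and prove that deciding whether the likelihood exponent vanishes almost surely is PSPACE-complete. We borrow their pairing of the true state with a set of rival states, and their use of Lyapunov exponents. With inputs, error exponents are known for memoryless channels [8]. Distinguishing tests [9] and active diagnosis [10] allow hidden state, but concern identification with certainty or with probability one rather than exponents.

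For partially observed Markov decision processes (POMDPs) with average rewards, one policy is nearly optimal for all long horizons [11], and finite memory suffices [12]. The first property fails for information flow, as Section VII shows. We know of no earlier decision procedure for our problem, even for two finite state channels with no plant.

Sections II and III give the model, Section IV defines the flow, and Section VIII concludes. The longer proofs are in the appendices.

## II. System Model

The plant is
$$x_{k+1}=Ax_k+Bu_k+B^aa_k+w_k,\qquad y_k=Cx_k+D^aa_k+v_k. \tag{1}$$
Here $x_k\in\mathbb R^n$, $y_k\in\mathbb R^m$, and $(A,C)$ is observable. The Gaussian initial state and the noises $w_k\sim\mathcal N(0,\Sigma_w)$, $v_k\sim\mathcal N(0,\Sigma_v)$ are independent, with $\Sigma_w,\Sigma_v\succ0$.

The input $u_k$ comes from a fixed linear time invariant controller, driven by $y_k$ and an additive watermark $\Delta u_k$. The linear closed loop is asymptotically stable. The signal $a_k$ is injected by software.

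The software reads the sensors through a quantizer, which is a finite partition of $\mathbb R^m$ into cells of positive Lebesgue measure. Let $\iota_k$ be the index of the cell containing $y_k$.

**Definition 1.** A *program* has finite sets of states, commands, visible outputs and injection values, and a fixed initial state. In state $q_k$ it receives a command $c_k$ and draws $(q^+,o_k,a_k)$ from a distribution determined by $(q_k,c_k)$. After $y_k$ is produced, it moves to a state $q_{k+1}$ determined by $(q^+,\iota_k)$.

The defender sees $o_k$ and $y_k$, but not $q_k$ or $a_k$.

**Definition 2.** An *admissible policy* chooses $c_k$ as a measurable function of a private random seed and $(o,y)_{0:k-1}$. It chooses $\Delta u_k$ as a measurable function of the seed and $(o,y)_{0:k}$. We require $\mathbb E|\Delta u_k|^2\le\Lambda$, with or without attack, for a fixed $\Lambda\in[0,\infty)$.

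## III. Attack Model

Under $\mathcal H_0$ the system runs a nominal program, whose state we write as $t_k$. Under $\mathcal H_1$ it runs an attack program, with state $s_k$. Their initial states are $t^\circ$ and $s^\circ$.

Both programs are arbitrary. The nominal one may implement digital control logic or a randomly chosen operating mode. The attack may forge visible outputs, corrupt actuators and sensors, store finitely many readings, wait for a physical trigger, or uninstall itself. A random choice among finitely many attacks is again a program.

As in the definition of flow in [1], the attack strategy is specified. Programs react to sensors with one step of delay and do not read $u_k$ directly.

An *instance* consists of $(A,C,B^a,D^a)$ and the tables of both programs, with all numbers rational. Taking $a_k\equiv0$ and a single cell gives two arbitrary finite state channels.

## IV. Information Flows in Cyber Physical Systems

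**Definition 3** (following [1]). Let $\mathbb P_i^\pi$ be the law of the seed and $(o,y)_{0:T-1}$ under $\mathcal H_i$ and policy $\pi$. Set
$$IF_T(\pi)=\frac1T D_{KL}(\mathbb P_1^\pi\,\|\,\mathbb P_0^\pi),\qquad IF_T^*=\sup_\pi IF_T(\pi).$$

Thus $IF_T^*\le\epsilon$ expresses a conditional $\epsilon$-weak flow. If a detector has false alarm probability $\alpha_T$ and detection probability $\beta_T$, data processing gives
$$T\cdot IF_T(\pi)\ge\beta_T\log(1/\alpha_T)-\log2. \tag{2}$$

We describe the plant's response through a deadbeat observer, as in parity space fault detection [13]. Compute a rational $K$ such that $F=A-KC$ satisfies $F^n=0$. Let
$$\hat x_{k+1}=A\hat x_k+Bu_k+Kr_k,\qquad r_k=y_k-C\hat x_k,\qquad \hat x_0=0.$$
Subtracting from (1) gives $r_k=g_k+\xi_k$, where
$$g_k=D^aa_k+\sum_{j=1}^nCF^{j-1}(B^a-KD^a)a_{k-j},$$
$$\xi_k=C\tilde x_k+v_k,\qquad \tilde x_{k+1}=F\tilde x_k+w_k-Kv_k,\qquad\tilde x_0=x_0,$$
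and $a_k=0$ for $k<0$.

The *signature* $g_k$ takes finitely many values. We append the last $n$ injections to each program's state, so that the program emits $g_k$ itself. Let $Q_0,Q_1$ be the enlarged state sets.

A *letter* is a triple $e=(c,o,\iota)$. Let $p_i(e,g,q'|q)$ be the probability that program $i$, supplied with $c$ and $\iota$, emits $(o,g)$ and moves from $q$ to $q'$. We extend this notation to words, and omit $q'$ when summing over it. For $Y\subseteq Q_i$, put
$$Y\cdot e=\{q':p_i(e,g,q'|q)>0\text{ for some }q\in Y\text{ and some }g\}.$$
Finally, let $z_k=(\tilde x_k,\hat z_k)$, where $\hat z_k$ collects the observer and controller states.

**Lemma 4.** The following hold under either hypothesis, with constants independent of the admissible policy.

1. We have $\sup_k\mathbb E|z_k|^2<\infty$.
2. Suppose $\Delta u\equiv0$. For each $\delta>0$ there is $\rho$ with the following property. Among any $J$ distinct deterministic times, at most $\delta J$ have $|z_k|>\rho$, except with probability $e^{-J}$.
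3. Given the past, $c_k$ and $|z_k|\le\rho$, each pair $(e,q')$ with command $c_k$ and $q'\in\{q_k\}\cdot e$ has probability at least some $\kappa(\rho)>0$. If $\Delta u\equiv0$, the same holds for paths of any fixed length.
4. For some $\sigma>0$ we can write $\xi_k=\eta_k+\xi_k'$, where the $\eta_k$ are IID $\mathcal N(0,\sigma^2I)$ and independent of $\xi'$.

*Proof.* The vector $z_k$ obeys a stable linear recursion driven by the noises, $\Delta u_k$ and the bounded signal $g_k$. This proves 1.

If $\Delta u\equiv0$, then $z_k$ is a bounded term plus a centered Gaussian process whose covariance operator is bounded. A chi-square tail bound shows that the sum of $|z_k|^2$ over $J$ times is at most a constant times $J$, except with probability $e^{-J}$. This proves 2.

For given signatures and bounded $z_k$, the outputs in 3 have a fixed nondegenerate Gaussian covariance and a bounded mean. Every cell has positive measure, so 3 follows.

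For small $\sigma$ we may write $(v_k,w_k)=(\eta_k+v'_k,\,K\eta_k+w'_k)$ with $\eta$ independent of $(v',w')$. Then $\eta$ cancels in the recursion for $\tilde x$, which proves 4. ∎

## V. Certification of Information Flows

Let $\mathcal X_i$ be the family of sets $Y\cdot e_1\cdots e_n$ with $Y\subseteq Q_i$. This family is closed under letters. A *node* is a triple $\nu=(X,S,G)$ with
$$\emptyset\ne X\in\mathcal X_1,\qquad S,G\in\mathcal X_0,\qquad G\subseteq S.$$
Letters act on nodes componentwise. Informally, $X$ holds the suspected attack states, $S$ holds the innocent explanations, and the defender tries to refute those outside $G$. Tuples of supports play a related role in [12].

**Definition 5.** A *plan* $\Gamma$ is a set of pairs $(\nu,c)$. Its graph has an edge $(s,\nu)\to(s',\nu\cdot e)$ whenever $(\nu,c)\in\Gamma$, $s\in X$, the letter $e$ has command $c$, and $s'\in\{s\}\cdot e$. The plan is *recurrent* if every edge lies on a directed cycle.

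Start with all pairs, and repeatedly delete any pair that generates an edge lying on no cycle. No member of a recurrent plan is ever deleted. The procedure therefore ends with the largest recurrent plan, $\Gamma^*$. It is a variant of end component pruning [14].

Call $\nu$ *active* if $\Gamma^*(\nu)=\{c:(\nu,c)\in\Gamma^*\}$ is nonempty. The *probe* is the following finite state watermark. At an active node $\nu$, draw $c$ uniformly from $\Gamma^*(\nu)$ and observe the letter $e$. Abort if $X\cdot e=\emptyset$. Otherwise move to $\nu\cdot e$, which is active by recurrence. A word is *allowed* from $\nu$ if the probe can follow it without aborting.

Now disconnect the programs from the quantizer and supply IID uniform cell indices instead. The probe then defines two finite *reference chains*.

- The attack chain has states $(s,\nu)$ with $\nu$ active and $s\in X$. All its states are recurrent.
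- The nominal chain has states $(t,\nu)$ with $\nu$ active and $t\in S\setminus G$. It stops if the probe aborts or the program enters the current set $G$.

**Definition 6.** A *decoy* is a communicating class of the nominal chain in which the chain can neither exit nor stop. A class of the attack chain is *exposed* if its stationary law of $(\nu_k,e_k,g_k)_{k\ge0}$ differs from that of every decoy.

**Definition 7.** Let $\mathcal R$ be the smallest set of pairs that contains $(s^\circ,\{t^\circ\})$ and is closed under two rules.

- **(R1)** If $(s,S)\in\mathcal R$ and $s'\in\{s\}\cdot e$, then $(s',S\cdot e)\in\mathcal R$.
- **(R2)** If $(s,S)\in\mathcal R$ and $(s,(X,S,G))$ lies in an exposed class, then $(s,G)\in\mathcal R$.

Rule (R1) records one step, and (R2) records a long statistical test. Closure under letters and a limiting operation is familiar from the Markov monoid [15].

**Theorem 8.** For every system of Sections II and III, the following are equivalent.

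- (a) $\limsup_T IF_T^*>0$.
- (b) $\liminf_T IF_T^*>0$.
- (c) There are $\beta,\gamma>0$ such that, for all large $T$, some admissible policy and detector achieve $\beta_T\ge\beta$ and $\alpha_T\le e^{-\gamma T}$.
- (d) $\mathcal R$ contains a pair $(s,\emptyset)$.

Deciding these conditions from the instance is EXPTIME-complete.

*Proof.* Theorem 10 below gives (a)⇒(d), and Theorem 11 gives (d)⇒(c). Inequality (2) gives (c)⇒(b), and (b)⇒(a) is immediate.

The stored injections do not affect transitions and are overwritten in $n$ steps. Hence $Y\cdot e_1\cdots e_n$ depends only on the word and the projection of $Y$ to the original program states. So $Q_i$, $\mathcal X_i$ and the set of nodes have singly exponential size. Every set occurring in $\mathcal R$ belongs to $\mathcal X_0$ or is the image of $\{t^\circ\}$ under a word shorter than $n$.

Stationary distributions are found by rational linear algebra. Equality of the output laws of two rational hidden Markov chains is decidable in polynomial time [16]. Thus $\Gamma^*$, the exposed classes and $\mathcal R$ are computable in exponential time. Hardness is proved in Appendix III. ∎

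Condition (d) does not involve $B$, the controller, $\Sigma_w$, $\Sigma_v$, $\Lambda$ or the shapes of the cells. Within our assumptions, none of them affects whether a positive flow exists.

## VI. Stealthy Adversarial Behavior

We first show that a class which survives the probe can be imitated along every allowed word.

**Lemma 9.** There is $\kappa_0>0$ with the following property. Let $(s,\nu)$ lie in an unexposed class, where $\nu=(X,S,G)$. Let $\mathbf e$ be allowed from $\nu$, with $\nu\cdot\mathbf e=(X',S',G')$. Then for every signature word $\mathbf g$,
$$\kappa_0\,p_1(\mathbf e,\mathbf g|s)\le\sum_{t\in S}\ \sum_{t'\in S'\setminus G'}p_0(\mathbf e,\mathbf g,t'|t).$$

*Proof.* Let $\mu_1$ and $\mu_0$ be the stationary distributions of the class and of a matching decoy. Equate their probabilities of starting at $\nu$ and producing $(\mathbf e,\mathbf g)$. The factors for drawing commands and cells cancel, leaving
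$$\sum_{s'}\mu_1(s',\nu)\,p_1(\mathbf e,\mathbf g|s')=\sum_t\mu_0(t,\nu)\,p_0(\mathbf e,\mathbf g|t).$$
Every path counted on the right stays in the decoy, so it ends in $S'\setminus G'$. Take $\kappa_0$ to be the smallest stationary mass in any attack class. ∎

**Theorem 10.** If $\mathcal R$ contains no pair $(s,\emptyset)$, then $IF_T^*\to0$. Consequently, for each $\gamma>0$, every sequence of admissible policies and detectors with $\alpha_T\le e^{-\gamma T}$ has $\beta_T\to0$.

*Proof.* See Appendix I for the first statement. The second follows from (2). ∎

Lemma 9 alone is not enough. A defender may switch experiments at rare times, and the nominal explanations of successive periods must then join into one nominal history. The proof uses $\mathcal R$ to build a subadditive bound on the log likelihood ratio that enforces this consistency.

## VII. Active Detection of Adversarial Behavior

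A *staged policy* uses $\Delta u\equiv0$ and executes a finite list of stages. Each stage is either one prescribed command or a run of the probe from a prescribed node for a prescribed time. After an abort it issues arbitrary commands.

**Theorem 11.** If $\mathcal R$ contains a pair $(s,\emptyset)$, then condition (c) holds with staged policies. Only the durations of the stages depend on $T$.

*Proof.* See Appendix II. ∎

**Example.** A command $\#$ switches between two modes. The nominal program secretly picks $b\in\{1,2\}$ uniformly, and injects 1 in mode $b$ and 0 in the other mode. The attack always injects 0. At each $\#$, however, it uninstalls itself with probability $1/2$ and becomes the nominal program with $b=1$. The sensor reads the injection in white noise.

Testing mode 1 refutes $b=1$. One switch, followed by a test of mode 2, refutes $b=2$. These are the steps (R2), (R1), (R2), and switching once at time $T/2$ gives a positive flow. Yet every policy fixed independently of $T$ has $IF_T\to0$, as Appendix III shows. In particular, every stationary watermark fails.

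The formulation of Theorem 8 cannot be strengthened in any of the following ways.

**Theorem 12.** The following problems are undecidable, even for a fixed scalar plant.

1. For any fixed rational $\epsilon>0$, decide whether $\limsup_T IF_T^*\le\epsilon$.
2. Decide whether, for every $\beta<1$, condition (c) holds with some $\gamma>0$.
3. Decide whether a single policy $\pi$ has $\limsup_T IF_T(\pi)>0$.

*Proof.* See Appendix III. ∎

## VIII. Conclusion

For finite state software in feedback with a stabilized linear Gaussian plant, asymptotic stealth against all defenders can be decided exactly, and a failure of stealth yields a finite state defense. We have not shown that $IF_T^*$ always converges, and we have not optimized the exponent or the cost of probing. It remains open here whether one can decide if both error probabilities can be made exponentially small. Programs with real valued memory are also outside our model.

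## Appendix I: Proof of Theorem 10

Suppose that $\mathcal R$ has no pair $(s,\emptyset)$, but that policies with horizons $T\to\infty$ achieve $IF_T\ge\gamma>0$. Extend them beyond their horizons with $\Delta u=0$.

Write $\mathcal R(s)=\{S:(s,S)\in\mathcal R\}$. By (R1), this family is nonempty for every reachable $s$. Expectations are under $\mathcal H_1$. We write $1_S$ and $1_q$ for indicator row vectors, and $\mathbf 1$ for the column of ones.

**Step 1: Likelihoods.** Using Lemma 4.4, set $\tilde r_k=g_k+\eta_k$ and $\omega_k=(e_k,\tilde r_k)$. Define
$$M_i(\omega)_{q,q'}=\sum_g p_i(e,g,q'|q)\exp\frac{g^\top\tilde r-|g|^2/2}{\sigma^2},\qquad M_i[j,k]=M_i(\omega_j)\cdots M_i(\omega_{k-1}).$$
The zero pattern of $M_i(\omega)$ depends only on $e$. Put $\ell_k=C_0(1+|\tilde r_k|)$ with $C_0$ large. Every nonzero entry of $M_i(\omega_k)$ is at least $e^{-\ell_k}$, and the entries sum to at most $e^{\ell_k}$. The $\ell_k$ have uniformly bounded second moments.

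Condition on the seed and $\xi'$. The defender's data, commands and cell indices are then causal functions of $(o,\tilde r)$. Relative to a common reference measure, the densities of $(o,\tilde r)_{0:T-1}$ under the two hypotheses are $1_{s^\circ}M_1[0,T]\mathbf 1$ and $1_{t^\circ}M_0[0,T]\mathbf 1$. By data processing,
$$T\cdot IF_T\le\mathbb E\log\frac{1_{s^\circ}M_1[0,T]\mathbf 1}{1_{t^\circ}M_0[0,T]\mathbf 1}. \tag{3}$$
The conditional law of $s_k$ given the seed, $\xi'$ and $\omega_{0:k-1}$ is $b_k\propto1_{s^\circ}M_1[0,k]$.

Let $\chi_{j,k}=\log(\mathbf 1^\top M_1[j,k]\mathbf 1)$. This quantity is subadditive over adjacent intervals. For each $s$, the ratio $1_sM_1[j,k]\mathbf 1/1_{s_j}M_1[j,k]\mathbf 1$ is a conditional likelihood ratio, so its mean is at most one. Summing over $s$ and applying Jensen's inequality gives
$$\mathbb E\big[\chi_{j,k}-\log(1_{s_j}M_1[j,k]\mathbf 1)\big]\le\log|Q_1|. \tag{4}$$
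The quantity in brackets is nonnegative.

**Step 2: A subadditive bound.** Let $\psi_{j,k}$ be the largest number such that, for every $S\in\mathcal R(s_j)$, some $S'\in\mathcal R(s_k)$ satisfies
$$1_SM_0[j,k]\ge e^{\psi_{j,k}}\,1_{S'}\quad\text{entrywise}.$$
By (R1) we may take $S'=S\cdot e_j\cdots e_{k-1}$, and by assumption no $S'$ is empty. Thus $|\psi_{j,k}|\le\ell_j+\dots+\ell_{k-1}$. The same bound holds for $\chi_{j,k}$.

Composing the defining inequalities shows that $\psi$ is superadditive, so $f=\chi-\psi$ is subadditive. Since $\{t^\circ\}\in\mathcal R(s^\circ)$, inequality (3) gives $\gamma T\le\mathbb Ef_{0,T}$. Cut time into blocks of length $L$ and average over the $L$ offsets to obtain
$$\gamma T\le\frac1L\sum_{k<T}\mathbb Ef_{k,k+L}+O(L). \tag{5}$$

**Step 3: A stationary limit.** We use the standard compactness argument for subadditive sequences, as in [17]. Shift $(s_k,b_k,\omega_k)$ by a uniform time in $\{0,\dots,T-1\}$. These laws are tight. A subsequence converges weakly to a stationary process, which we extend to $k\in\mathbb Z$. From now on we work with this limit.

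The relation $s_{k+1}\in\{s_k\}\cdot e_k$ persists. For fixed states and letters, the integrands in (4) and (5) are continuous in $\tilde r$. They are also uniformly integrable. Hence (4) persists, and
$$\mathbb Ef_{0,L}\ge\gamma L\quad\text{for all }L. \tag{6}$$

Let $\mathcal F_k$ be generated by $c_k$, $(b_j)_{j\le k}$ and $(\omega_j)_{j<k}$. Put $X_k=\operatorname{supp}b_k$. We claim that, almost surely:

- (i) $\mathbb P(s_k=s\mid\mathcal F_k)=b_k(s)$.
- (ii) $X_{k+1}=X_k\cdot e_k$.
- (iii) Given $\mathcal F_k$ and $s_k$, each $(e,s')$ with command $c_k$ and $s'\in\{s_k\}\cdot e$ has positive probability.

Property (i) passes to the limit when tested against bounded continuous functions of finitely many coordinates.

For (ii), the identity $b_{k+1}\,(b_kM_1(\omega_k)\mathbf 1)=b_kM_1(\omega_k)$ is a closed condition. Its scalar factor is positive, because (i) gives $b_k(s_k)>0$.

For (iii), let $\Phi\in[0,1]$ be a continuous function of $s_k$ and finitely many generators of $\mathcal F_k$. Suppose it vanishes unless $s_k=s$ and $c_k$ is the command of $e$. Before the limit, Lemma 4 gives a constant $C_1$ such that, for $s'\in\{s\}\cdot e$,
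$$\mathbb E[\Phi;\ e_k=e,\ s_{k+1}=s']\ge\kappa(\rho)\,(\mathbb E\Phi-C_1/\rho^2).$$
This passes to the limit, and then to measurable $\Phi$ by $L^1$ approximation. If the left side is zero, letting $\rho\to\infty$ gives $\mathbb E\Phi=0$. This proves (iii).

**Step 4: Stationary sets of nominal states.** Let
$$\mathcal I_{j,k}=\{Y\cdot e_j\cdots e_{k-1}:Y\subseteq Q_0\}.$$
These finite families decrease as $j\to-\infty$, so they stabilize at a nonempty $\mathcal F_k$-measurable family $\mathcal S_k$. We have $\mathcal S_{k+1}=\mathcal S_k\cdot e_k$. The size $|\mathcal S_k|$ is nonincreasing and stationary, hence constant in $k$. Each $e_k$ therefore acts bijectively, and every member of $\mathcal S_0$ lies on a unique two-sided orbit $S_{k+1}=S_k\cdot e_k$ within these families.

Choose one orbit uniformly at random. The enlarged process is stationary. Given the original process, $S_k$ is uniform on $\mathcal S_k$. Thus (i) and (iii) remain true when $S_k$ is added to $\mathcal F_k$, which we now do.

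We use the multiplicative ergodic theorem in the following form [18]. If $N_1,N_2,\dots$ is a stationary sequence of matrices with $\mathbb E\log^+\|N_1\|<\infty$, then almost surely $L^{-1}\log\|N_L\cdots N_1x\|$ converges in $[-\infty,\infty)$ for every $x$. Apply it in reverse time to $M_1(\omega_j)$ and to $\operatorname{diag}(1_{S_j})M_0(\omega_j)$. It yields the limits
$$h=\lim_L\frac{\chi_{k-L,k}}L,\qquad\lambda_k(t)=\lim_L\frac1L\log\big(1_{S_{k-L}}M_0[k-L,k]\big)_t\quad(t\in S_k).$$
The first limit is finite by the bound on $\chi$. It is nonincreasing in $k$ by subadditivity, so stationarity makes it independent of $k$.

Define $G_k=\{t\in S_k:\lambda_k(t)\ge h\}$. Since
$$\lambda_{k+1}(t')=\max\{\lambda_k(t):t\in S_k,\ t'\in\{t\}\cdot e_k\},$$
we have $G_{k+1}=G_k\cdot e_k$. Hence $\nu_k=(X_k,S_k,G_k)$ is a stationary sequence of nodes. Each $\nu_k$ is $\mathcal F_k$-measurable, and $\nu_{k+1}=\nu_k\cdot e_k$.

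**Step 5: The limit lies in an exposed class.** Consider the plan
$$\Gamma=\{(\nu,c):\mathbb P(\nu_0=\nu,\ c_0=c)>0\}.$$
By (i) and (iii), its edges are exactly the transitions of $(s_k,\nu_k)$ that have positive probability. By Poincaré recurrence, each lies on a cycle. Therefore $\Gamma\subseteq\Gamma^*$. The process follows allowed words and remains in one, possibly random, class of the attack chain.

On the event that this class is unexposed, apply Lemma 9. Multiplying by the exponential factors of Step 1 and summing over $\mathbf g$ gives
$$\sum_{t\in S_0\setminus G_0}\big(1_{S_{-L}}M_0[-L,0]\big)_t\ \ge\ \kappa_0\,1_{s_{-L}}M_1[-L,0]\mathbf 1.$$
Take logarithms and divide by $L$. By (4), the right side tends to $h$ in probability. By the definition of $G_0$, the left side has a limit strictly below $h$. The event therefore has probability zero.

Rule (R2) now gives, almost surely,
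$$S_0\in\mathcal R(s_0)\ \Longrightarrow\ G_0\in\mathcal R(s_0). \tag{7}$$
Each orbit is chosen with conditional probability at least $2^{-|Q_0|}$. So (7) holds almost surely for all orbits at once.

**Step 6: The contradiction.** Let $J=\lfloor\sqrt L\rfloor$. With probability tending to one, $\mathcal I_{-L-J,-L}=\mathcal S_{-L}$. On this event, every $Y\in\mathcal R(s_{-L-J})$ is carried onto an orbit by time $-L$. For that orbit, (R1) gives $S_0\in\mathcal R(s_0)$, and (7) gives $G_0\in\mathcal R(s_0)$. Consequently
$$\psi_{-L-J,0}\ge-\sum_{k=-L-J}^{-L-1}\ell_k+\min_{\text{orbits}}\ \min_{t\in G_0}\ \log\big(1_{S_{-L}}M_0[-L,0]\big)_t.$$
After division by $L$, the first term tends to zero in mean, and the second has lower limit at least $h$. Also $\chi_{-L-J,0}/L\to h$.

Thus the positive part of $f_{-L-J,0}/L$ tends to zero in probability. It is bounded in $L^2$, so it tends to zero in mean. This contradicts (6). ∎

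## Appendix II: Proof of Theorem 11

Throughout, $\Delta u\equiv0$. Fix an exposed class $\mathcal K_1$ and a decoy $\mathcal K_0$, and run the probe on the actual plant. The possible discrete transitions are those of the reference chains. Thus $(q_k,\nu_k,z_k)$ is a Markov chain whose discrete part stays in $\mathcal K_i$ once it is there. The defender observes $O_k=(\nu_k,\hat z_k,e_k,r_k)$.

Expectations of bounded continuous functions of finitely many states and observations are continuous in $z_0$. To see this, integrate over the outputs, whose Gaussian density depends continuously on $z_0$. In particular the chain is Feller.

Stability and the boundedness of $g$ make the invariant laws tight. They also make occupation measures from bounded sets of initial states tight. Hence the invariant laws over $\mathcal K_i$ form a nonempty, convex, weakly compact set.

**Step 1: Exposure persists in closed loop.** Suppose that invariant laws over $\mathcal K_1$ and $\mathcal K_0$ give the same law of $O$. Choose a value of $(\nu_0,\hat z_0)$ at which the conditional laws agree. Let $m_i$ be the corresponding conditional law of $(q_0,\tilde x_0)$.

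Fix an allowed word $\mathbf e$ of length $L>n$. The map from $r_{0:L-1}$ to $y_{0:L-1}$ is an affine bijection. So the residues consistent with the cells of $\mathbf e$ form a set of positive measure.

On that set, the density of $(\mathbf e,r_{0:L-1})$ is a common positive constant times $m_i^{\mathbf e}*\varphi$. Here $\varphi$ is the nondegenerate Gaussian density of $(\xi_j-CF^j\tilde x_0)_{j<L}$. The finite measure $m_i^{\mathbf e}$ is the image of $m_i(dq,d\tilde x)\,p_i(\mathbf e,\mathbf g|q)$ under
$$(q,\tilde x,\mathbf g)\mapsto(g_j+CF^j\tilde x)_{j<L}.$$

A Gaussian convolution of a finite measure is real analytic. The two convolutions agree on a set of positive measure, so they agree everywhere. Taking Fourier transforms gives $m_1^{\mathbf e}=m_0^{\mathbf e}$.

Now project onto the coordinates $j\ge n$, where $F^j=0$. Since $\mathbf e$ was arbitrary, the reference chains started from the discrete marginals of $m_1$ and $m_0$ have the same law of $(\nu_k,e_k,g_k)_{k\ge n}$. Averaging over time shows that their stationary laws agree. This contradicts exposure.

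**Step 2: A test.** Consider the pairs of invariant laws that agree on $O_{0:d-1}$. As $d$ grows, they form decreasing compact sets with empty intersection. One of these sets is therefore empty.

For that $d$, the two families of laws of $O_{0:d-1}$ are disjoint, convex and compact. By strict separation, there is a bounded continuous $\theta(O_{0:d-1})$ whose invariant means are at least $3$ over $\mathcal K_1$ and at most $-3$ over $\mathcal K_0$. Choose such a $\theta$ for every decoy.

Choose $\delta\in(0,1/2]$ with $\delta(2+\|\theta\|_\infty)\le1$ for each of them, and take $\rho$ from Lemma 4.2. Call a block of $N$ steps *good* if it starts with $|z|\le\rho$. Its *score* is the average of $\theta$ over the windows inside it.

For all large $N$, the conditional mean score of a good block is at least $2$ in $\mathcal K_1$ and at most $-2$ in the corresponding decoy. Otherwise, a limit of occupation measures would be an invariant law violating the choice of $\theta$. Fix such an $N$ that is a multiple of the period of $\mathcal K_1$ and exceeds the size of the nominal chain.

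Now take $J$ consecutive blocks at deterministic times. If at most $\delta J$ are not good, the conditional mean scores average at least $1$ in $\mathcal K_1$ and at most $-1$ in the decoy. Lemma 4.2 and Azuma's inequality give:

(∗) The probability of starting these blocks in $\mathcal K_1$ and obtaining a nonpositive total score is exponentially small in $J$. So is the probability of starting in the decoy and obtaining a positive total score.

**Step 3: Induction on the rules.** Call $(s,S)$ *attainable* if there are $\beta,\gamma>0$ and a fixed list of stages with the following property. For all large $J$, the stages can be given a deterministic total duration $\tau=O(J)$, and there is an observable event $\mathcal E$, such that
$$\mathbb P_1(\mathcal E,\ s_\tau=s)\ge\beta,\qquad\mathbb P_0(\mathcal E,\ t_\tau\notin S)\le e^{-\gamma J}.$$
The initial pair is attainable with $\tau=0$.

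For (R1), issue the command of $e$ and intersect $\mathcal E$ with $\{e_\tau=e\}$. The bound under $\mathcal H_0$ persists. By Lemma 4, the new probability under $\mathcal H_1$ is at least $\kappa(\rho')(\beta-C_1/\rho'^2)$, which is positive for large $\rho'$.

For (R2), let $\nu=(X,S,G)$ and let $\mathcal K_1$ be the class of $(s,\nu)$. Run the probe from $\nu$ for $2J$ blocks. Let $\mathcal E'$ be the event that $\mathcal E$ occurs, the probe ends at $\nu$ without aborting, and the total score of every decoy's test over the last $J$ blocks is positive.

Under $\mathcal H_1$, a run starting at $s$ stays in $\mathcal K_1$. There is a fixed multiple $l$ of the period such that every state in the cyclic subclass of $(s,\nu)$ has a path of length $l$ to $(s,\nu)$. Apply parts 1 and 3 of Lemma 4 to the last $l$ steps. The probability that $\mathcal E$ occurs, the run starts at $s$, and it ends at $(s,\nu)$ is then bounded below. By (∗), the score conditions subtract only an exponentially small amount.

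Under $\mathcal H_0$, suppose that $t_\tau\in S$, that $\mathcal E'$ occurs, and that the final state is outside $G$. Membership in the current set $G$ is preserved by letters, so the run never met the stopping condition of the nominal chain.

From every state of that chain, some path of length at most $N$ stops or enters a decoy. Each good block follows such a path with probability bounded below. By Lemma 4.2, avoiding both outcomes for the first $J$ blocks is exponentially unlikely. Once in a decoy, the run passes that decoy's test with exponentially small probability, by (∗). Hence $(s,G)$ is attainable.

Every pair in $\mathcal R$ is therefore attainable. For a pair $(s,\emptyset)$, raise the alarm on $\mathcal E$, and take $J$ proportional to $T$ with $\tau\le T$. ∎

## Appendix III: Hardness and Proof of Theorem 12

Take $A=B=B^a=0$ and $C=D^a=1$, with one cell. Let $x_0,w_k,v_k$ be centered with variance $1/2$. Then $y_k=a_k+\xi_k$ with $\xi_k$ IID $\mathcal N(0,1)$.

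Suppose both programs have the same transitions and visible outputs, and the nominal one injects 0. Revealing the state path and applying the chain rule gives
$$T\cdot IF_T\le\tfrac12\,\mathbb E_1\sum_{k<T}a_k^2. \tag{8}$$

**EXPTIME-hardness.** It is EXPTIME-complete to decide whether some policy keeps a POMDP in a given safe set forever with positive probability [19]. Let both programs simulate the POMDP, with unsafe states made absorbing, and display its observations. The nominal program injects 0. The attack injects 1 in safe states and 0 elsewhere.

If such a policy exists, comparing the average of $y$ with $1/2$ gives (c). Otherwise, the largest probability of staying safe for $k$ steps tends to zero, by Dini's theorem on the compact space of deterministic policies. Access to $y$ does not raise this probability, since $y$ is independent noise about 1 while the run is safe. Then (8) gives $IF_T^*\to0$.

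**Parts 1 and 2.** The *value* $V$ of a rational probabilistic automaton is the supremum of its acceptance probabilities over words. Both $V>1/2$ and $V=1$ are undecidable [20], [21].

Both programs silently feed commands to the automaton until the first $\#$. If the automaton then accepts, the attack triggers with probability $p$ and injects a constant $a$ forever. All other injections are 0.

Observations before $\#$ reveal nothing about the automaton, so the trigger probability is at most $pV$. By (8), $IF_T^*\le pVa^2/2$. Conversely, fix a word. The attacked law is then a mixture of two Gaussian laws. Its divergence from the nominal law is at least the weighted average of their divergences minus $\log2$. Therefore
$$\lim_T IF_T^*=pVa^2/2.$$
Choose an integer $a$ with $a^2\ge4\epsilon$ and put $p=4\epsilon/a^2$. The limit is at most $\epsilon$ exactly when $V\le1/2$. This proves part 1.

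Now let $p=a=1$. The two hypotheses can be coupled to agree unless the attack triggers, so $\beta_T\le V+\alpha_T$. A suitable word and the average of $y$ achieve (c) for every $\beta<V$. The property in part 2 is thus equivalent to $V=1$.

**Part 3.** Modify the example of Section VII as follows. Between switches the attack feeds commands to the automaton, and an idle command is available. At $\#$, the attack survives and resets the automaton if it accepts. Otherwise the attack uninstalls itself. The original example is the case where every word is accepted with probability $1/2$.

Suppose $V=1$. For $j\ge1$, choose a word accepted with probability at least $1-2^{-j-1}$. Play these words in order, each followed by $\#$. Pad with idle commands so that periods $2j-1$ and $2j$ have equal length.

The attack survives forever with probability at least $1/2$. At the end of each even period, both modes have been used equally long. Raise the alarm if the average of $y$ is below $1/2$ in both modes. The false alarm probability is exponentially small, so (2) gives $\limsup_T IF_T>0$.

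Suppose $V<1$, and fix any policy. The attack survives $j$ switches with probability at most $V^j$. Almost surely, it either uninstalls itself or sees only finitely many switches. In both cases its injections eventually agree with one of the two nominal sequences $a^{(1)},a^{(2)}$ determined by the commands.

Let $\mathcal L(a)=\prod_{k<T}\phi(y_k-a_k)$, where $\phi$ is the standard normal density. The nominal likelihood is $\frac12(\mathcal L(a^{(1)})+\mathcal L(a^{(2)}))$. Let $\mathcal L_1$ be the attack likelihood and $a$ the actual injection sequence. Summing over $a$ and integrating over $y$ gives $\mathbb E_1[\mathcal L_1/\mathcal L(a)]=1$. Moreover,
$$\log\frac{\mathcal L(a)}{\mathcal L(a^{(b)})}=\frac12\sum_{k<T}(a_k-a_k^{(b)})^2+\sum_{k<T}(a_k-a_k^{(b)})\xi_k.$$
For each $b$, the last sum is a martingale with second moment at most $T$. Jensen's inequality now gives
$$T\cdot IF_T\le\log2+\frac12\,\mathbb E_1\min_b\sum_{k<T}(a_k-a_k^{(b)})^2+2\sqrt T.$$
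The right side is $o(T)$ by bounded convergence. The property in part 3 is therefore equivalent to $V=1$. ∎
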